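# Determining When Unexpected Patterns in Temporal Data Become Unavoidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal pattern is *unexpected* if its actual number of occurrences exceeds a given multiple of its expected number. Long patterns can be unexpected for no reason at all, and we determine the length at which this begins. We fix a finite alphabet, compute expectations for independent events, and consider patterns built from a single temporal operator. First we prove a Ramsey theorem for each fixed window $K$. Every long sequence of $n$ events contains an unexpected contiguous pattern of bounded length, or an unexpected "before within $K$" pattern of length about $(\ln n)/\lambda_K$, and the constant $\lambda_K$ is best possible. We then show that $\lambda_K$ is asymptotic to an explicit multiple of $K^{-2/3}$. For two equally likely events, $\lambda_K\sim\frac32(\pi K)^{-2/3}$. Finally we treat the unbounded "before" operator on random data. All patterns of length $m=o(n^{2/5})$ occur as often as expected, up to a factor $1+o(1)$. For $n^{2/5}\ll m\ll n$, the logarithm of the largest ratio is asymptotic to an explicit multiple of $m^{5/3}n^{-2/3}$, and an algorithm using $O(mn)$ arithmetic operations attains this rate.

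## 1 Introduction

Many methods for mining event sequences rank a pattern by comparing its count with the count predicted by a probabilistic model [1, 2, 8, 18]. Berger and Tuzhilin [2] used the ratio of the two counts to rank formulas of temporal logic. They observed that a pattern can be lengthened without lowering this ratio, so the user must impose a limit on length. They gave no rule for choosing the limit. They also named Ramsey's theorem as a possible tool for future work, without proposing a statement.

In this paper we show that the two matters are related. Beyond a certain length, unexpected patterns are present in every sequence, so their presence is no evidence of an intrusion or of any other cause. We locate this length to first order and compute its asymptotic dependence on the window size. For large windows it is also the length at which random data begin to yield false discoveries.

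Section 2 classifies earlier work and Section 3 states the results. Section 4 presents the algorithm. The proofs are in Section 5 and the Appendix.

## 2 Characterization of Questions about Pattern Counts

Questions about pattern counts can be arranged along two dimensions, as in Table 1. The pattern may be fixed beforehand, or selected from all patterns after the data have been seen. The sequence may be random or arbitrary.

| | One pattern | All patterns |
|---|---|---|
| Random sequence | I | III |
| Arbitrary sequence | II | IV |

**Table 1.** Types of questions about pattern counts.

**Class I.** Flajolet, Szpankowski and Vallée [7] found the mean, variance and limit law of the count of a fixed pattern with gap constraints. Significance tests for given episodes appear in [8, 18]. Janson and Szpankowski [10] let the pattern length $m$ grow. For unbounded gaps they proved asymptotic normality when $m=o(n^{1/3})$, and for certain patterns when $m=o(n^{1/2})$. Jeong and Pernice [11] studied random and planted binary patterns whose length is proportional to $n$.

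**Class II.** Here one asks how often a given pattern can occur, and which sequences are extremal. Kenyon [13] is a recent example.

**Class III.** A discovery algorithm reports the best of exponentially many patterns, so its behavior on noise belongs to this class. It follows from [11] that the largest ratio is exponentially large when $m$ is proportional to $n$. We know of no earlier determination of its order of growth for patterns with large gaps. Theorems 2 and 3 give both the order and the leading constant.

**Class IV.** Unusual contiguous words can be found efficiently [1], whereas the problem with gaps is NP-complete when the alphabet and window are part of the input [2]. For equally likely events, de Bruijn sequences [5] balance all contiguous words of logarithmic length. Fang [6] bounded the count of the most frequent subsequence of an arbitrary word.

The closest relative of our Theorem 1 comes from information theory. Yu and Tan [19] determined how many inputs of a memoryless channel must be mixed to approximate a target output law in Rényi divergence of order $\infty$. Theorem 1 is an analogue in which the inputs are the overlapping windows of one sequence and the channel skips positions at random. The form of the rate, and the device of conditioning on typical blocks, follow that theory. Because positions are skipped, their single-letter formula does not apply, and most of our work goes into evaluating the rate.

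## 3 Unavoidable Patterns in Sequences: The Problem Formulation

Informally, we ask how long patterns may be before a sequence can no longer keep all their counts near their expectations.

Let $\Sigma$ be a fixed finite alphabet of at least two events, with fixed probabilities $p_a>0$. For $u\in\Sigma^m$ put $p(u)=\prod_i p_{u_i}$. A sequence $S=s_1\dots s_n$ is called *random* if its events are independent with law $p$. We use the operators $\mathbf N$ (next), $\mathbf B_K$ (before, within $K$ events) and $\mathbf B$ (before) of [2].

**Definition 1** *A tuple $1\le x_1<\dots<x_m\le n$ is admissible for $\mathbf B_K$ if $x_{i+1}-x_i\le K$ for all $i$. It is an occurrence of the $\mathbf B_K$-chain $u_1\mathbf B_Ku_2\cdots\mathbf B_Ku_m$ if also $s_{x_i}=u_i$ for all $i$. The interestingness measure of this chain of length $m$ is*
$$\mathrm{IM}(u)=\frac{\text{number of occurrences}}{p(u)\cdot\text{number of admissible tuples}}.$$
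*Given a threshold $T>1$, the chain is unexpected if $\mathrm{IM}(u)>T$. For $\mathbf N$-chains take $K=1$, and for $\mathbf B$-chains omit the bound on the gaps.*

**Problem (UNAVOIDABILITY):** For which lengths does every sequence of $n$ events contain an unexpected chain, and for which lengths does a random sequence contain one?

**Theorem 1** *For each fixed $K\ge1$ there is $\lambda_K>0$, depending only on $K$ and $p$, such that the following hold for all $T>1$ and $0<\eta<1$.*

*(a) There is a $j$ such that, for all large $n$, every sequence of length $n$ contains an unexpected $\mathbf N$-chain of length $j$ or an unexpected $\mathbf B_K$-chain of length $\lceil(1+\eta)(\ln n)/\lambda_K\rceil$.*

*(b) For every $j$ and all large $n$, some sequence of length $n$ contains no unexpected $\mathbf N$-chain of length at most $j$ and no unexpected $\mathbf B_K$-chain of length at most $(1-\eta)(\ln n)/\lambda_K$.*

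**Proof:** See Sections 5.1–5.3.

The alphabet enters the remaining results through one number. With independent standard normal variables $g_a$, let
$$\kappa=\mathsf E\max_{a\in\Sigma}\frac{g_a}{\sqrt{p_a}}.$$

**Theorem 2** *(a) As $K\to\infty$,*
$$\lambda_K=(1+o(1))\left(\frac{27\kappa^4}{32}\right)^{1/3}K^{-2/3}.$$

*(b) Let $T>1$ and $0<\eta<1$, and fix a sufficiently large $K$. With probability tending to 1 as $n\to\infty$, a random sequence contains no unexpected $\mathbf B_K$-chain of length at most $(1-\eta)(\ln n)/\lambda_K$, and contains one of length $\lceil(1+\eta)(\ln n)/\lambda_K\rceil$.*

**Theorem 3** *Consider $\mathbf B$-chains of length $m$ in a random sequence of length $n$.*

*(a) There are $c,C>0$, depending only on $p$, such that for $m\le cn^{2/5}$,*
$$\mathsf E\max_{u\in\Sigma^m}|\mathrm{IM}(u)-1|\le C\,m^{5/4}n^{-1/2}.$$

*(b) If $m/n^{2/5}\to\infty$ and $m/n\to0$, then in probability*
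$$\frac{n^{2/3}}{m^{5/3}}\,\ln\max_{u\in\Sigma^m}\mathrm{IM}(u)\longrightarrow\left(\frac{9\kappa^4}{128}\right)^{1/3}.$$

**Proof of Theorems 2 and 3:** See Section 5.4 and the Appendix.

**Example:** For two equally likely events, $\kappa^2=2/\pi$. The critical length for large $K$ is about $\frac23(\pi K)^{2/3}\ln n$, and the limit in Theorem 3(b) is about $0.305$. The $\mathbf N$-chains in Theorem 1(a) cannot be omitted. If $K$ is even and $S=0101\dots$, every window of $K$ events is balanced, and by (1) below every $\mathbf B_K$-chain of length $o(n)$ has measure $1+o(1)$. □

We now express IM through a random walk. Extend $S$ to all integer positions. Let the *gap* $X$ be either uniform on $\{1,\dots,K\}$, or geometric on $\{1,2,\dots\}$ with real mean $K$. Write $\mu$ and $\sigma^2$ for its mean and variance. Let $\tau_i$ be the sum of the first $i$ of a sequence of independent gaps, independent of $S$. Put
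$$P_i(d)=\Pr[\tau_i=d],\qquad (Pf)(x)=\sum_dP_1(d)f(x+d).$$

Let $\xi_a(x)=\mathbf 1[s_x=a]/p_a-1$, and let $D_a$ be multiplication by $1+\xi_a$. Then $0\le1+\xi_a\le b$, where $b=1/\min_ap_a$. For a word $u$ of length $m$ define the nonnegative kernel $G_u$ and its row sums by
$$G_u=PD_{u_1}PD_{u_2}\cdots PD_{u_m},\qquad Z_u(x)=\sum_yG_u(x,y).$$
The entry $G_u(x,y)$ depends only on the events in $(x,y]$. Let $\hat G_m(x,y)$ and $\hat Z_m(x)$ be the maxima of these quantities over $u\in\Sigma^m$.

We also allow a *blank* letter $*$, with $\xi_*=0$. Since $D_*=\sum_ap_aD_a$, allowing blanks does not change either maximum. In particular, $\hat G_m(x,y)\ge P_m(y-x)$, and $\hat Z_m$ is nondecreasing in $m$.

For $\mathbf B_K$ take uniform gaps and $n>Km$. The number of admissible tuples lies between $(n-Km)K^{m-1}$ and $nK^{m-1}$. Each tuple is a path of the walk from exactly $K$ starting points. Therefore
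$$\frac1n\sum_{x=0}^{n-Km}Z_u(x)\le\mathrm{IM}(u)\le\frac1{n-Km}\sum_{x=1-K}^{n-1}Z_u(x).\tag{1}$$

For $\mathbf B$ take geometric gaps with mean $K=(n+1)/(m+1)$. Given $\tau_{m+1}=n+1$, all tuples $(\tau_1,\dots,\tau_m)$ are equally likely, so
$$\mathrm{IM}(u)=\frac{G_{u*}(0,n+1)}{P_{m+1}(n+1)}.\tag{2}$$
This formula also defines IM for words containing blanks.

## 4 Algorithm

### 4.1 Naive Algorithm

With geometric gaps, $P$ can be applied to a vector of length $O(n)$ in $O(n)$ operations by a linear recurrence. Thus (2) evaluates one $\mathbf B$-chain in $O(mn)$ operations. Exhaustive search repeats this $|\Sigma|^m$ times. We will keep the evaluation procedure, together with the following form of the averaging argument in [2, Theorem 2].

**Lemma 1** *The blanks of a $\mathbf B$-chain can be replaced by events in $O(mn)$ operations without decreasing* IM.

**Proof:** The value with a blank in a given place is the $p$-average of the values with an event there, so the best event is at least as good. Precompute the backward vectors of all suffixes. Then replace the blanks from left to right while maintaining the forward vector. □

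### 4.2 Main Algorithm

We give the intuition first. Suppose that the occurrences of a pattern place its $i$-th event near position $i\mu$, with density $\psi^2$. Choosing the event most over-represented under this density gains about $\kappa\|\psi\|_4^2$ in $\ln\mathrm{IM}$. Keeping the walk in this shape costs about $\frac12\sigma^2\|\psi'\|_2^2$ per step. The difference is largest when $\psi$ is a hyperbolic secant of width $w$, and its value is then $\alpha$, where
$$w=\left(\frac{4\sigma^4}{3\kappa^2}\right)^{1/3},\qquad\alpha=\frac{\sigma^2}{2w^2}=\left(\frac{9\kappa^4}{128\,\sigma^2}\right)^{1/3}.$$
This variational problem is classical [12, 17], and the exponent $2/3$ is familiar from Schrödinger operators with a white noise potential [9]. Aligning local majorities of pattern and text is also an idea in [11]. What must be proved is that the gain is attained, and that no other way of adapting the pattern to the data does better.

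For large $K$ put
$$\Lambda=\ln K,\qquad\ell=\lceil K^{2/3}\rceil,\qquad m_*=\lceil\ell\Lambda^2\rceil,\qquad R=w\Lambda^3.$$
Note that $\alpha\asymp1/\ell$ and $w\asymp K\sqrt\ell\asymp K^{4/3}$.

**Definition 2** *Let $m\ge4\ell$. If $m<m_*$, use one piece, of length $m_1=m$. Otherwise write $m=m_1+\dots+m_k$ with all $m_j\in[m_*,2m_*]$. Put $y_0=0$ and $y_j=\lfloor(m_1+\dots+m_j)\mu\rfloor$. For $\ell<i<m_j-\ell$, the $i$-th letter of piece $j$ is the event $a$ maximizing*
$$\sum_{x:\ |x-y_{j-1}-i\mu|\le R}\xi_a(x)\,\operatorname{sech}^2\frac{x-y_{j-1}-i\mu}{w},$$
*with ties broken in a fixed order. The other letters are blank. If the resulting piece $v$ has $G_v(y_{j-1},y_j)<P_{m_j}(y_j-y_{j-1})$, replace it entirely by blanks. The concatenation of the pieces is the filter word of length $m$.*

Since $R=o(\ell\mu)$, piece $j$ reads only events strictly between $y_{j-1}$ and $y_j$.

**Input:**

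- The sequence $S$, of length $n$.
- The probabilities $p$ and the constant $\kappa$.
- The pattern length $m$.

**Output:**

- A $\mathbf B$-chain of length $m$.

**Algorithm:**

```
Take geometric gaps with mean K = (n+1)/(m+1).
Compute the filter word of length m+1.
Remove its last letter, which is blank.
Replace the remaining blanks as in Lemma 1.
Return the resulting chain.
```

**Theorem 4** *Under the assumptions of Theorem 3(b), the algorithm uses $O(mn)$ real arithmetic operations and evaluations of elementary functions. Its output $u$ satisfies $\ln\mathrm{IM}(u)/\ln\max_{v\in\Sigma^m}\mathrm{IM}(v)\to1$ in probability.*

Theorems 2, 3(b) and 4 follow from the next result.

**Theorem 5** *Let $S$ be random, let the gaps be uniform or geometric, and let $K\to\infty$.*

*(a) Suppose $m/\ell\to\infty$. Let $y=\lfloor m\mu\rfloor$ and let $u$ be the filter word of length $m$. Then, in probability,*
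$$\frac1{\alpha m}\ln\frac{G_u(0,y)}{P_m(y)}\to1\qquad\text{and}\qquad\frac1{\alpha m}\ln\frac{\hat G_m(0,y)}{P_m(y)}\to1.$$

*(b) Uniformly in $m\ge m_*$, we have $\hat Z_m(0)\ge e^{(1-o(1))\alpha m}$ with probability $1-o(1)$, and $\|\hat Z_m(0)\|_{L^t}\le e^{(1+o(1))\alpha m}$ for each fixed $t\ge2$.*

**Proof:** See Appendix.

## 5 Analysis of Three Kinds of Sequences

We first define $\lambda_K$. We then treat arbitrary sequences, specially constructed sequences, and random sequences. In Sections 5.1–5.3 the gaps are uniform, $K$ is fixed, and constants $c,C$ may depend on $K$ and $p$.

### 5.1 The rate

For real $\lambda$ and $x<y$ let
$$F^\lambda(x,y)=\max_i\big(\ln\hat G_i(x,y)-\lambda i\big),\qquad F^\lambda(x,x)=0.$$
Only $(y-x)/K\le i\le y-x$ can contribute. The bounds $P_i\le\hat G_i\le b^i$ give $|F^\lambda(x,y)|\le(C+|\lambda|)(y-x)$. Concatenating words gives
$$F^\lambda(x,z)\ge F^\lambda(x,y)+F^\lambda(y,z).$$
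For a random sequence, Kingman's theorem [14] therefore shows that $F^\lambda(0,q)/q$ converges in $L^1$ to the constant $f(\lambda)=\sup_q\mathsf EF^\lambda(0,q)/q$. The difference quotients of $f$ lie in $[-1,-1/K]$. We define $\lambda_K$ to be the unique zero of $f$. For example, $\lambda_1$ is the entropy of $p$.

**Lemma 2** $\lambda_K>0$.

**Proof:** Let $S$ be random and let $\omega=(s_{\tau_1},\dots,s_{\tau_m})$. The letters of $\omega$ are independent with law $p$. Moreover, $p(u)G_u(0,y)=\Pr[\omega=u,\tau_m=y\mid S]$. In terms of entropy and mutual information,
$$\mathsf E\ln G_\omega(0,\tau_m)=H(\omega)-H(\omega,\tau_m\mid S)\ge\sum_{i=1}^mI(\omega_i;S)-\ln(Km).$$
For any event $a$, Pinsker's inequality gives
$$I(\omega_i;S)\ge2\operatorname{Var}\big(\Pr[\omega_i=a\mid S]\big)=2p_a(1-p_a)\sum_dP_i(d)^2\ge c/\sqrt i.$$
The last step holds because half the mass of $P_i$ lies on $O(\sqrt i)$ points. Hence $\mathsf E\ln\hat G_m(0,\tau_m)>0$ for large $m$. Since $\tau_m$ is independent of $S$, some fixed $q$ has $\mathsf EF^0(0,q)>0$. Thus $f(0)>0$. □

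The next lemma controls $\hat Z_m$ by local statistics of the sequence.

**Lemma 3** *For every $\delta>0$ there are an integer $q>K$ and a function $\Delta(x)\in[0,Cq]$ of the word $s_{x+1}\dots s_{x+q}$ with the following properties. For a random sequence, $\mathsf E\Delta(x)\le\delta q$. For every sequence and all $x$ and $m$,*
$$\big|\ln\hat Z_m(x)-\lambda_Km\big|\le\sum_{k=0}^{\lfloor Km/q\rfloor}\Delta(x+kq)+Cq.\tag{3}$$

**Proof:** Write $F=F^{\lambda_K}$ and take $\Delta(x)=|F(x,x+q)|+C_0\ln q$, with $C_0$ a large constant. Since $f(\lambda_K)=0$, we have $\mathsf E\Delta\le\delta q$ for large $q$. Call $(x+kq,x+(k+1)q]$ block $k$, and let $F_k$ be the value of $F$ on it.

For the lower bound, concatenate the words attaining $F_0,F_1,\dots$ for as long as the total length is at most $m$, and pad with blanks. At most $Km/q$ words are used, and their total length exceeds $m-q$. This gives $\ln\hat Z_m(x)\ge\lambda_K(m-q)-\sum_k|F_k|$.

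For the upper bound, group the paths as follows. Record the block $r\le Km/q$ in which the path ends. For each $k<r$, record the first and last points $y_k,z_k$ visited in block $k$, and the number $i_k$ of steps between them. These points are within $K$ of the ends of the block. So there are at most $K^2q$ choices per block, and superadditivity gives $F(y_k,z_k)\le F_k+C$.

For any word, the total weight between $y_k$ and $z_k$ is thus at most $\exp(F_k+C+\lambda_Ki_k)$. Each step entering a block contributes at most $b$, and the steps landing in block $r$ together contribute at most $b^q$. Since $\sum i_k\le m$, summing over the groups gives (3). □

Taking expectations in (3) and letting $\delta\to0$ shows that, for a random sequence,
$$m^{-1}\ln\hat Z_m(0)\to\lambda_K\quad\text{in probability as }m\to\infty.\tag{4}$$

### 5.2 Arbitrary sequences

**Proof of Theorem 1(a):** Choose $\delta$ with $(\lambda_K-3\delta K)(1+\eta)>\lambda_K$, and take $q$ and $\Delta$ from Lemma 3. Let $j=rq$, where $r$ is a large constant. Suppose that $S$ has no unexpected $\mathbf N$-chain of length $j$.

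Let $\nu$ be the law of a uniformly chosen window of $j$ consecutive events of $S$. Then $\nu\le Tp^{\otimes j}$, so the relative entropy $D(\nu\|p^{\otimes j})$ is at most $\ln T$. Let $\nu_1,\dots,\nu_r$ be the laws of the consecutive subwindows of length $q$. Because the reference law is a product,
$$\sum_{k=1}^rD(\nu_k\|p^{\otimes q})\le\ln T.$$
By Pinsker's inequality, some $\nu_k$ is within $\sqrt{(\ln T)/r}$ of $p^{\otimes q}$ in total variation. Every $\nu_k$ is within $O(j/n)$ of the empirical law of all windows of length $q$. For large $r$ and then large $n$, the average of $\Delta$ over $S$ is therefore at most $2\delta q$.

Let $m=\lceil(1+\eta)(\ln n)/\lambda_K\rceil$. Averaging (3) over $0\le x\le n-Km-q$ yields an $x$ with
$$\ln\hat Z_m(x)\ge(\lambda_K-3\delta K)m-O(1).$$
By (1), some $\mathbf B_K$-chain of length $m$ has measure at least $\hat Z_m(x)/n$. By the choice of $\delta$, this tends to infinity. □

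### 5.3 Sequences without unexpected chains

**Lemma 4** *Fix $\theta>0$ and let $m=O(\ln n)$. Suppose that $S$ is drawn from a distribution with these properties:*

1. *$\mathsf EZ_u(x)\le1+o(1)$, uniformly in $x$ and in words $u$ of length at most $m$.*
2. *For some modulus of size $O(\ln n)$ and each such $u$, the variables $Z_u(x)$ within each residue class are independent.*
3. *With probability $1-o(1)$, $\hat Z_m(x)\le n^{1-\theta}$ for all $-K<x<n$.*

*Then, with probability $1-o(1)$, no $\mathbf B_K$-chain of length at most $m$ is unexpected.*

**Proof:** Truncate each $Z_u(x)$ at $n^{1-\theta}$. By Chernoff's bound, the average over one residue class in $(-K,n)$ exceeds $(1+T)/2$ with probability at most $\exp(-c_Tn^\theta/\ln n)$. There are $n^{O(1)}$ pairs of a word and a class. By property 3 the truncation changes nothing with probability $1-o(1)$. Now apply the upper bound in (1). □

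**Proof of Theorem 1(b):** Let $m=\lfloor(1-\eta)(\ln n)/\lambda_K\rfloor$, and apply Lemma 3 with a small $\delta$. Call a segment of $Km$ events *good* if, for each residue modulo $q$, the sum of $\Delta(x)$ over the windows $(x,x+q]$ inside the segment with that residue is at most $2\delta Km$. By the law of large numbers, a random segment is good with probability $1-o(1)$. Build $S$ from independent segments, each conditioned to be good.

Each $Z_u(x)$ with $|u|\le m$ depends on at most two segments, and has mean 1 before conditioning. So property 1 holds, and property 2 holds with modulus $2Km$. The windows in (3) meet at most three segments, and at most two windows cross a boundary. Hence, for small $\delta$ and large $n$,
$$\ln\hat Z_m(x)\le(\lambda_K+6\delta K)m+O(1)\le(1-\eta/2)\ln n$$
for every $x$. Lemma 4 now excludes unexpected $\mathbf B_K$-chains. Applied to the same distribution with window 1 and length $j$, where $Z_u\le b^j$, it also excludes unexpected $\mathbf N$-chains. □

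### 5.4 Random sequences

**Proof of Theorem 2:** Theorem 5(b) is uniform in $m$. Letting $m\to\infty$ and using (4) gives $\lambda_K=(1+o(1))\alpha$. Since $\sigma^2=(K^2-1)/12$, this is (a).

For (b), take $t=8/\eta$ and $m=\lfloor(1-\eta)(\ln n)/\lambda_K\rfloor$. For large fixed $K$ and large $n$, Theorem 5(b) gives
$$\|\hat Z_m(x)\|_{L^t}\le e^{(1+\eta/2)\lambda_Km}\le n^{1-\eta/2}.$$
Thus $\Pr[\hat Z_m(x)>n^{1-\eta/4}]\le n^{-2}$, and Lemma 4 proves the first assertion. The second follows from Theorem 1(a), because by the law of large numbers a random sequence has no unexpected $\mathbf N$-chain of fixed length $j$, with probability $1-o(1)$. □

**Proof of Theorems 3(b) and 4:** Here $K=(n+1)/(m+1)\to\infty$, $\sigma\sim K$, and $(m+1)/\ell\sim m^{5/3}n^{-2/3}\to\infty$. Apply Theorem 5(a) with length $m+1$, together with (2) and Lemma 1. Computing the letters, testing the pieces and replacing the blanks each take $O(mn)$ operations. □

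Theorem 3(a) is proved in Appendix A.2.

## 6 Conclusions and Future Work

We determined how long $\mathbf B_K$-chains may be before unexpectedness is forced. The critical length is $(\ln n)/\lambda_K$, which is of order $K^{2/3}\ln n$, and for large windows random sequences are nearly extremal. A miner that uses a fixed threshold should keep its length limit below this value. For the unbounded operator on random data, the corresponding scale is $n^{2/5}$.

The results are asymptotic, and we have not estimated the sizes at which they become accurate. We have no closed form for $\lambda_K$ at a fixed $K\ge2$. We have not treated dependent events, the until operator, or formulas that mix operators. It also remains open at which length an unexpected $\mathbf B$-chain must appear in every sequence.

## A Appendix: Proof of Theorems 3(a) and 5

Here $S$ is random and $K\ge2$, so that $\sigma\asymp\mu\asymp K$. Constants depend only on $p$ unless a subscript indicates otherwise. For functions on $\mathbb Z$, $\|\cdot\|_r$ is the usual sequence norm, $\|\cdot\|=\|\cdot\|_2$, and $\nabla f(x)=f(x+1)-f(x)$. For operators, $\|\cdot\|$ is the operator norm. The norm $\|\cdot\|_{L^t}$ refers to the randomness of $S$.

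### A.1 The gaps

**Lemma 5** *The following hold for $i\ge1$. The statements about $P$ also hold for its adjoint $P^*$.*

*(a) $\|f\|^2-\|Pf\|^2\ge\sigma^2\|\nabla Pf\|^2$.*

*(b) $\|P_i\|^2\le\|P_i\|_\infty\le C/(K\sqrt i)$ and $\|\nabla P^i\|\le C/(K\sqrt i)$. For $i\ge2$, $\|\nabla P_i\|^2\le C/(K^3i^{3/2})$.*

*(c) $\sum_{i\ge1}P_i(d)\le C/K$ for every $d$.*

*(d) For each fixed $z$, $P_i(d)\ge c_z/(K\sqrt i)$ whenever $i\ge C_z$ and $|d-i\mu|\le zK\sqrt i$.*

**Proof:** We claim that the characteristic function $\varphi$ of $X$ satisfies
$$|\varphi(\theta)|^2\le\big(1+4\sigma^2\sin^2(\theta/2)\big)^{-1}.\tag{5}$$
For geometric gaps this is an equality. For uniform gaps put $x=\theta/2\in(0,\pi/2]$. Then
$$|\varphi|^{-2}=\frac{K^2\sin^2x}{\sin^2Kx}=1+\sin^2x\sum_{j=1}^{K-1}\csc^2(x+j\pi/K).$$
On $|x|<\pi/K$ the sum is even and convex, so it is at least its value $(K^2-1)/3=4\sigma^2$ at 0. For $\pi/K\le x\le\pi/2$ it equals $K^2\csc^2Kx-\csc^2x\ge3K^2/4$. This proves (5).

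Parseval's identity now gives (a). By Bernoulli's inequality, $|\varphi|^{2i}\le(1+4i\sigma^2\sin^2(\theta/2))^{-1}$, which gives the bound on $\nabla P^i$. Likewise $|\varphi|^i\le(1+ciK^2\theta^2)^{-1}$ for $i\ge2$ and $|\theta|\le\pi$. Fourier inversion then bounds $\|P_i\|_\infty$, while $\|P_1\|_\infty=1/K$. Writing $P_i$ as a convolution of two nearly equal halves bounds $\nabla P_i$.

The same integrable bound on $|\varphi|^i$, together with $\mathsf E|X-\mu|^3\le C\sigma^3$, gives the local central limit theorem uniformly in $K$ by dominated convergence. This proves (d).

The sum in (c) is $1/K$ for geometric gaps and $d\ge1$. For uniform gaps it is $1/K$ times the expected number of visits to $[d-K,d-1]$. That number is bounded, because each gap is at least $K/2$ with probability at least $1/2$. □

Put
$$Q_m(d)=\left(\frac{P_m(d)}{K\sqrt m}\right)^{1/2},\qquad\text{so that}\qquad\sum_dQ_m(d)^2=\frac1{K\sqrt m}.$$
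Apply the Cauchy–Schwarz inequality with the weight $1+(d-m\mu)^2/(K^2m)$, and then again using $\mathsf E(\tau_m-m\mu)^4\le CK^4m^2$. For every set $I$ this gives
$$\sum_{d\in I}Q_m(d)\le C\Pr[\tau_m\in I]^{1/4}.\tag{6}$$

### A.2 A bound for all words at once

We use hypercontractivity [16, Chapter 10]: a function of degree at most $r$ in independent events with law $p$ has $L^t$ norm at most $(C\sqrt t)^r$ times its $L^2$ norm, for $t\ge2$. By orthogonality and Minkowski's inequality, coefficients $\gamma$ in a Hilbert space then satisfy
$$\bigg\|\sum_{x_1<\dots<x_r}\gamma(x_1,\dots,x_r)\prod_{k=1}^r\xi_{a_k}(x_k)\bigg\|_{L^t}\le(C\sqrt t)^r\Big(\sum\|\gamma\|^2\Big)^{1/2}.\tag{7}$$

Let $u$ have length $m$ and end in a blank. Expanding each $D_a=1+\xi_a$ gives
$$G_u=P^m+\sum_{r\ge1}H_u^{(r)},$$
where $H_u^{(r)}$ collects the terms with $r$ factors $\xi$. This is the Hoeffding decomposition used in [10]. We sum it in the manner usual for pinning models [3].

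**Lemma 6** *For $t\ge2$, $\beta>0$ and $r\ge1$,*
$$\Big\|\max_u|H_u^{(r)}(x,y)|\Big\|_{L^t}\le e^{\beta m}\big(C\sqrt t\,K^{-1/2}\beta^{-3/4}\big)^rQ_m(y-x).\tag{8}$$
*Consequently,*
$$\|\hat G_m(x,y)\|_{L^t}\le Ce^{Ctm/\ell}Q_m(y-x).\tag{9}$$

**Proof:** A choice of $r$ factors corresponds to positive integers $j_0+\dots+j_r=m$. With $x_0=x$ and $x_{r+1}=y$, its coefficients are $\prod_{k=0}^rP_{j_k}(x_{k+1}-x_k)$. The sum of their squares is at most
$$P_m(y-x)\prod_{k=0}^r\|P_{j_k}\|_\infty\le P_m(y-x)\prod_{k=0}^r\frac C{K\sqrt{j_k}}.$$
The term depends on only $r$ letters of $u$. We bound its maximum by the sum of absolute values over the $|\Sigma|^r$ choices, and apply (7).

Some $j_k$ is at least $m/(r+1)$, and the others sum to at most $m$. Therefore
$$\sum_{j_0+\dots+j_r=m}\prod_kj_k^{-1/4}\le(r+1)^{5/4}m^{-1/4}e^{\beta m}\Big(\sum_{j\ge1}j^{-1/4}e^{-\beta j}\Big)^r.$$
The inner sum is at most $C\beta^{-3/4}$, which proves (8).

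For (9), take $\beta$ to be a large constant times $(t/K)^{2/3}$ and sum the geometric series. Also $P_m\le CQ_m$, and a nonblank last letter costs at most a factor $b$. □

**Proof of Theorem 3(a):** With $K=(n+1)/(m+1)$,
$$P_{m+1}(n+1)=\frac1K\Pr[\mathrm{Bin}(n+1,1/K)=m+1]\ge\frac c{K\sqrt{m+1}},$$
since $m+1$ is both the mean and the mode of this binomial law. Hence $Q_{m+1}(n+1)\le CP_{m+1}(n+1)$. Apply (8) with length $m+1$, $t=2$ and $\beta=1/(m+1)$. The resulting series has ratio $O(m^{5/4}n^{-1/2})$. Summing over $r\ge1$ and using (2) proves the claim. □

### A.3 The leading constant

For summable $\rho:\mathbb Z\to\mathbb R$, let $\mathcal E(\rho)=\mathsf E\max_a\langle\xi_a,\rho\rangle$.

**Lemma 7** $\big|\mathcal E(\rho)-\kappa\|\rho\|\big|\le C\|\rho\|_3$.

**Proof:** We use Lindeberg's method with a smoothed maximum, as in [4]. The function $\beta^{-1}\ln\sum_ae^{\beta z_a}$ is within $C/\beta$ of $\max_az_a$, and has third derivatives $O(\beta^2)$. Replace the vectors $(\xi_a(x))_a$ one at a time by Gaussian vectors with the same covariance. The total error is at most $C/\beta+C\beta^2\|\rho\|_3^3$, and we take $\beta=1/\|\rho\|_3$.

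The required covariance is that of the vector with entries $g_a/\sqrt{p_a}-\sum_{a'}\sqrt{p_{a'}}\,g_{a'}$. Its expected maximum is $\kappa$. □

**Lemma 8** *Let $\|f\|=\|g\|=1$, and put $f_i=P^{L-i}f$ and $g_i=(P^*)^ig$. Then*
$$\langle g,P^Lf\rangle+\kappa\sum_{i=1}^{L-1}\|f_ig_i\|\le1+\alpha L+CLK^{-5/4}.$$

**Proof:** Sz.-Nagy's inequality [17] states that $\|F\|_4^4\le3^{-1/2}\|F\|_2^3\|F'\|_2$ for $F\in H^1(\mathbb R)$.

Let $j\ge1$ and $z_j=\|\nabla P^jf\|\le C/K$. The linear interpolation of $P^jf$ has $L^2(\mathbb R)$ norm at most 1, and its derivative has norm $z_j$. It differs from the step interpolation by at most $z_j$ in $L^4(\mathbb R)$. Hence
$$\|P^jf\|_4^2\le\big(3^{-1/8}z_j^{1/4}+z_j\big)^2\le3^{-1/4}z_j^{1/2}+CK^{-5/4}.$$
By Lemma 5(a),
$$\|P^Lf\|\le\frac{1+\|P^Lf\|^2}2\le1-\frac{\sigma^2}2\sum_{j=1}^Lz_j^2.$$
Differentiation shows that
$$\max_{z\ge0}\Big(3^{-1/4}\kappa\sqrt z-\frac{\sigma^2z^2}2\Big)=\alpha.$$
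Therefore $\|P^Lf\|+\kappa\sum_{j=1}^L\|P^jf\|_4^2\le1+\alpha L+CLK^{-5/4}$. The same holds for $g$ and $P^*$. Average the two inequalities, using $\|f_ig_i\|\le\frac12(\|f_i\|_4^2+\|g_i\|_4^2)$. □

### A.4 Blocks

In this section and the next, $K$ is large and $4\ell\le m\le2m_*$. Put
$$\varepsilon=K^{-1/12},\qquad\delta=\varepsilon^{9/8},\qquad h=\lceil\varepsilon^{-14}\rceil.$$
Thus $\ell\asymp\varepsilon^{-8}$ and $w\asymp\varepsilon^{-16}$. Choose times $\ell=i_0<\dots<i_J=m-\ell$ whose differences $L_k=i_k-i_{k-1}$ lie in $[\varepsilon^{-7},3\varepsilon^{-7}]$. Then $\alpha L_k\asymp\varepsilon$ and $J\le C\Lambda^2/\varepsilon$, so $J\delta\to0$.

Divide $\mathbb Z$ into cells of $h$ consecutive points, and let $\Pi$ average a function over each cell. The Cauchy–Schwarz inequality gives $\|(1-\Pi)f\|\le h\|\nabla f\|$. Let $W_k$ be the union of the cells meeting $[i_k\mu-R,i_k\mu+R]$, and let $\Pi_k=\Pi\mathbf 1_{W_k}$. This orthogonal projection has rank at most $C\Lambda^3\varepsilon^{-2}$.

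Fix a word $u$. When discussing block $k$ we write $L=L_k$ and $v_i=u_{i_{k-1}+i}$. Define
$$U_k=\mathbf 1_{W_{k-1}}PD_{v_1}P\cdots D_{v_{L-1}}P\,\mathbf 1_{W_k},$$
$$\tilde U_k=\Pi_{k-1}\Big(P^L+\sum_{i=1}^{L-1}P^i\xi_{v_i}P^{L-i}\Big)\Pi_k.$$

**Lemma 9** *With probability at least $1-e^{-\Lambda^3}$, the following hold for all words $u$, all $k$ and all $a$:*

*(a) $\|U_k-\tilde U_k\|\le\delta$;*

*(b) $\|\Pi_kD_a\Pi_k-\Pi_k\|\le\delta$;*

*(c) $\|\tilde U_k\|\le1+\alpha L_k+\delta$.*

**Proof:** (a) Take $t=\Lambda^4$. We bound operator norms by Hilbert–Schmidt norms where convenient. Note that
$$K^{-1/2}L^{3/4}\asymp\varepsilon^{3/4},\qquad\sum_{x\in W_{k-1}}\sum_yQ_L(y-x)^2\le C\Lambda^3\varepsilon^{-1/2}.$$
Apply (8) with $\beta=1/L$. The terms of $U_k$ of order at least two have a Hilbert–Schmidt norm whose maximum over $u$ is at most $Ct\Lambda^{3/2}\varepsilon^{5/4}$ in $L^t$.

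It remains to insert the projections. For any operator $A$,
$$\|\mathbf 1_{W_{k-1}}A\mathbf 1_{W_k}-\Pi_{k-1}A\Pi_k\|\le\|(1-\Pi)A\mathbf 1_{W_k}\|+\|\mathbf 1_{W_{k-1}}A(1-\Pi)\|.$$
For $A=P^L$ this is at most $Ch/(K\sqrt L)\le C\varepsilon^{3/2}$.

The operator $A=P^i\xi_aP^{L-i}$ is the sum over $z$ of $\xi_a(z)$ times the rank-one kernel $P_i(z-x)P_{L-i}(y-z)$. By Lemma 5(b),
$$\|(1-\Pi)P_i(z-\cdot)\|^2\le\frac{Ch^2}{K^3i^{3/2}},\qquad\sum_z\sum_{y\in W_k}P_{L-i}(y-z)^2\le\frac{CR}{K\sqrt{L-i}}.$$
The first bound also holds for $i=1$, because $h\ge K$. By (7), the sum over $i$ and $a$ of the $L^t$ norms of $\|(1-\Pi)A\mathbf 1_{W_k}\|$ is at most
$$C\sqrt t\,\frac{h\sqrt R}{K^2}\sum_{i=1}^{L-1}i^{-3/4}(L-i)^{-1/4}\le C\sqrt t\,\Lambda^{3/2}\varepsilon^2.$$
The other side is symmetric. All these bounds are $o(\delta)$. By Markov's inequality, (a) fails for a given $k$ with probability at most $e^{-\Lambda^4}$.

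(b) The norm is the largest absolute average of $\xi_a$ over a cell of $W_k$. By Hoeffding's inequality, each such average exceeds $\delta$ with probability at most $2e^{-ch\delta^2}$.

(c) Fix unit vectors $f$ and $g$ in the ranges of $\Pi_k$ and $\Pi_{k-1}$. In the notation of Lemma 8, put $\rho_i=f_ig_i$. For every word,
$$\langle g,\tilde U_kf\rangle\le\Phi:=\langle g,P^Lf\rangle+\sum_{i=1}^{L-1}\max_a\langle\xi_a,\rho_i\rangle.$$
We have $\|\rho_i\|_1\le1$ and
$$\|\rho_i\|_\infty\le\|P_i\|\,\|P_{L-i}\|\le CK^{-1}\big(i(L-i)\big)^{-1/4}.$$
Thus $\sum_i\|\rho_i\|_3\le C(L/K)^{2/3}=o(\delta)$. Lemmas 7 and 8 give $\mathsf E\Phi\le1+\alpha L+o(\delta)$.

Changing $s_x$ changes $\Phi$ by at most $d_x=b\sum_i|\rho_i(x)|$, and $\sum_xd_x\le bL$. By Jensen's inequality and Lemma 5(c),
$$\sum_if_i(x)^2\le\sum_{j\ge1}\big(P^j(f^2)\big)(x)\le C/K,$$
and likewise for $g$. Hence $d_x\le C/K$, and $\sum_xd_x^2\le CL/K\le C\varepsilon^5$.

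The bounded differences inequality [15] states that $\Pr[\Phi>\mathsf E\Phi+s]\le\exp(-2s^2/\sum_xd_x^2)$. It gives
$$\Pr[\Phi>1+\alpha L+\delta/2]\le\exp(-c\varepsilon^{-11/4}).$$
The two unit spheres have $(\delta/16)$-nets of size $\exp(C\Lambda^4\varepsilon^{-2})$, so we may take a union bound over pairs of net points. Outside the exceptional event, every word satisfies
$$\|\tilde U_k\|\le\frac{1+\alpha L+\delta/2}{1-\delta/8}\le1+\alpha L+\delta.$$
A union bound over blocks and cells finishes the proof. □

Now put $\Theta=e^{\alpha(m-2\ell)}$ and
$$M_u=U_1D_{u_{i_1}}U_2D_{u_{i_2}}\cdots U_J.$$
On the event of Lemma 9, uniformly in $u$,
$$\|M_u-\tilde U_1\cdots\tilde U_J\|=o(\Theta),\qquad\|M_u\|\le(1+o(1))\Theta.\tag{10}$$
To see this, write each $U_k$ as $\tilde U_k$ plus an error, and expand. A factor $D$ next to an error has norm at most $b$. Every other $D$ stands between two projections $\Pi_k$, so it can be replaced by $\Pi_k$ plus an error of norm at most $\delta$. The terms other than $\tilde U_1\cdots\tilde U_J$ therefore have total norm at most
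$$\big((1+b^2\delta)^J(1+\delta)^J-1\big)\prod_k(1+\alpha L_k+\delta).$$
Since $J\delta\to0$ and $J\varepsilon^2\to0$, the first factor is $o(1)$ and the product is $(1+o(1))\Theta$.

### A.5 The filter word

Let $\psi(x)=(2w)^{-1/2}\operatorname{sech}(x/w)$. On $\mathbb Z$ define
$$\psi_i(x)=\psi(x-i\mu)\,\mathbf 1\big[|x-i\mu|\le R\big],\qquad V_i=\kappa\,\psi_i^2/\|\psi_i^2\|.$$
Let $u$ be a single piece of length $m$ from Definition 2, before the final test. Thus $u_i$ maximizes $\langle\xi_a,\psi_i^2\rangle$ for $\ell<i<m-\ell$.

**Lemma 10** *For each $k$, $\ \mathsf E\|\tilde U_k\psi_{i_k}-(1+\alpha L_k)\psi_{i_{k-1}}\|\le\delta$.*

**Proof:** Number the times from the start of the block, so that they run from 0 to $L$. Error terms for functions are measured in $\|\cdot\|$. The truncation at $R$ causes errors smaller than any power of $1/K$.

*The deterministic part.* Comparing sums with integrals gives $\|\psi_i\|=1+O(1/w)$. Since $\int\operatorname{sech}^4=4/3$ and $\kappa^2=4\sigma^4/(3w^3)$, the function $V_i$ is uniformly within $O(\alpha/w)$ of $2\alpha\operatorname{sech}^2((x-i\mu)/w)$. Moreover,
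$$\tfrac12\sigma^2\psi''=\big(\alpha-2\alpha\operatorname{sech}^2(x/w)\big)\psi.$$
Taylor's formula, with remainder $O(\mathsf E|X-\mu|^3/w^3)$, now gives
$$P\psi_{i+1}=\psi_i+(\alpha-V_i)\psi_i+O(1/K).$$
It follows that $P^j\psi_{i+j}=\psi_i+O(\varepsilon)$ for $j\le L$. Telescoping gives
$$P^L\psi_L+\sum_{i=1}^{L-1}P^i(V_i\psi_i)=(1+\alpha L)\psi_0+O(\varepsilon^2).\tag{11}$$
The projections move $\psi_0$ and $\psi_L$ by $O(h/w)=O(\varepsilon^2)$. Put $f_i=P^{L-i}\Pi_k\psi_L=\psi_i+O(\varepsilon)$. By (11), it suffices to prove
$$\mathsf E\Big\|\sum_{i=1}^{L-1}P^i(\xi_{u_i}f_i-V_i\psi_i)\Big\|=o(\delta).\tag{12}$$

*The fluctuations.* For any deterministic function $\phi$,
$$\mathsf E\|P^i(\xi_{u_i}\phi)\|^2\le\sum_a\mathsf E\|P^i(\xi_a\phi)\|^2\le\frac{C\|\phi\|^2}{K\sqrt i}.\tag{13}$$
So replacing $f_i$ by $\psi_i$ in (12) costs $O(\varepsilon^{7/4})$.

The vectors $Y_i=P^i(\xi_{u_i}\psi_i)$ and $Y_{i'}$ are independent when $|i-i'|>2R/\mu$. By (13),
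$$\mathsf E\Big\|\sum_i(Y_i-\mathsf EY_i)\Big\|^2\le C\,\frac RK\cdot\frac{\sqrt L}K\le C\Lambda^3\varepsilon^{9/2}=o(\delta^2).$$

*The mean.* Let $\zeta_i(x)=\mathsf E\xi_{u_i}(x)$, so that $\mathsf EY_i=P^i(\zeta_i\psi_i)$. The function $\rho=V_i/\kappa$ has $\|\rho\|=1$ and $\|\rho\|_3\le Cw^{-1/6}$. By the choice of $u_i$, for summable $\phi$ and $s>0$,
$$\langle\zeta_i,\rho\rangle=\mathcal E(\rho),\qquad\langle\zeta_i,\rho+s\phi\rangle\le\mathcal E(\rho+s\phi).$$
Subtract, and use Lemma 7 and $\|\rho+s\phi\|\le1+s\langle\rho,\phi\rangle+s^2\|\phi\|^2/2$. The choice $s=w^{-1/12}/\|\phi\|$ gives
$$\langle\zeta_i-V_i,\phi\rangle\le Cw^{-1/12}\|\phi\|+C\|\phi\|_3.$$

Take $\phi=\psi_i\cdot(P^*)^ig$ for a unit vector $g$. Then $\|\phi\|\le CK^{-2/3}$. Since $\|(P^*)^ig\|_\infty\le CK^{-1/2}$, also $\|\phi\|_3\le CK^{-5/6}$. Maximizing over $g$ gives
$$\|\mathsf EY_i-P^i(V_i\psi_i)\|\le CK^{-7/9}.$$
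The sum over $i$ is $O(\varepsilon^{7/3})=o(\delta)$. This proves (12). □

### A.6 Completion of the proof

**Upper bound for one piece.** Let $4\ell\le m\le2m_*$ and fix $t\ge2$. We claim that, for large $K$,
$$\sup_y\|\hat G_m(0,y)\|_{L^t}\le\frac{C_te^{\alpha m}}w,\qquad\Gamma_m:=\sum_y\|\hat G_m(0,y)\|_{L^t}\le C_t\Lambda^3e^{\alpha m}.\tag{14}$$

The variable $X/K$ has a uniformly bounded exponential moment. Bernstein's inequality therefore gives $\Pr[|\tau_i-i\mu|>R]\le2e^{-c\Lambda^4}$ for $i\le2m_*$. Paths that are outside $W_k$ at time $i_k$, for some $k$, contribute at most
$$\sum_{k=0}^J\sum_{z\notin W_k}\hat G_{i_k}(0,z)\,\hat G_{m-i_k}(z,y).$$
The two factors in each term are independent. By (6) and (9), this sum has $L^t$ norm at most $CJe^{Ct\Lambda^2-c\Lambda^4}$.

The event on which Lemma 9 fails contributes at most $Ce^{Ct\Lambda^2-\Lambda^3/(2t)}$, by (9) and the Cauchy–Schwarz inequality. Both of these bounds are $o(1/w)$.

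When Lemma 9 holds, (10) bounds the contribution of the remaining paths by
$$2b\,\Theta\,\|\hat G_\ell(0,\cdot)\|\,\|\hat G_\ell(\cdot,y)\|.$$
By (9) and Minkowski's inequality, each of the last two factors has $L^{2t}$ norm at most $C_tw^{-1/2}$. This proves the first part of (14). For the second, use the first part when $|y-m\mu|\le R$, and use (6) and (9) otherwise.

**Lower bound for one piece.** Let $u$ be as in Section A.5 and let $|y-m\mu|\le1$. We claim that, with probability $1-o(1)$ uniformly in $4\ell\le m\le2m_*$,
$$G_u(0,y)\ge ce^{\alpha m}/w.\tag{15}$$

Since $J\delta\to0$, the sum of the $J$ errors in Lemma 10 tends to 0 in probability. Telescoping with Lemma 9(c), and then using (10), gives
$$\langle\psi_\ell,M_u\psi_{m-\ell}\rangle\ge(1-o(1))\Theta.$$
Let $\bar\psi_i$ be the restriction of $\psi_i$ to $|x-i\mu|\le3w$. Then $\|\psi_i-\bar\psi_i\|^2=1-\tanh3+o(1)<0.01$. The norm bound in (10) therefore gives
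$$\langle\bar\psi_\ell,M_u\bar\psi_{m-\ell}\rangle\ge\Theta/2.$$
By Lemma 5(d),
$$P_\ell(x)\ge cw^{-1/2}\bar\psi_\ell(x),\qquad P_\ell(y-x)\ge cw^{-1/2}\bar\psi_{m-\ell}(x).$$
The kernel $M_u$ is nonnegative, and $u_i$ is blank for $i\le\ell$ and for $i\ge m-\ell$. Hence $G_u(0,y)\ge c\Theta/w$. Since $\alpha\ell=O(1)$, this is (15).

**Proof of Theorem 5:** Throughout, $y=\lfloor m\mu\rfloor$, so $P_m(y)\asymp1/(K\sqrt m)$ by Lemma 5.

Suppose first that $m<m_*$. Then $wP_m(y)\asymp\sqrt{\ell/m}$, whose logarithm is $o(\alpha m)$ when $m/\ell\to\infty$. The final test in Definition 2 can only increase $G_u(0,y)$. So (a) follows from (14), Markov's inequality and (15).

Now let $m\ge m_*$, with pieces of lengths $m_1,\dots,m_k$. Then $\alpha m\ge ck\Lambda^2$. We have
$$\hat G_{i+j}(0,z)\le\sum_x\hat G_i(0,x)\,\hat G_j(x,z),$$
with independent factors in each term. Hence $\Gamma_{i+j}\le\Gamma_i\Gamma_j$, and (14) gives
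$$\|\hat Z_m(0)\|_{L^t}\le\Gamma_m\le(C_t\Lambda^3)^ke^{\alpha m}=e^{(1+o(1))\alpha m}.$$

For the lower bound, let $u^{(j)}$ be piece $j$ of the filter word, after the final test. That test and Lemma 5(d) guarantee
$$G_{u^{(j)}}(y_{j-1},y_j)\ge P_{m_j}(y_j-y_{j-1})\ge K^{-2}.$$
By (15), the left side is at least $K^{-2}e^{\alpha m_j}$ with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ the pieces for which this fails have total length $o(m)$. In that case
$$\hat Z_m(0)\ge\hat G_m(0,y)\ge G_u(0,y)\ge\prod_{j=1}^kG_{u^{(j)}}(y_{j-1},y_j)\ge e^{(1-o(1))\alpha m}.$$
All these estimates are uniform in $m\ge m_*$, which proves (b). Finally, $|\ln P_m(y)|=o(\alpha m)$ in this range, so the same upper and lower bounds prove (a). □
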